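# Optimal data-dependent weighting in unbalanced distributed estimation of the precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed estimators of a precision matrix are usually entrywise weighted averages of local estimators. When all machines sample the same Gaussian graphical model, there is no obvious reason to let the weights depend on the data. This paper determines how much such weights can gain, over all local estimators, when $p$ is fixed and each of $K$ machines holds $n_k<p$ observations. With fixed weights, the error cannot decrease faster than a power of $1/\log K$. With non-negative data-dependent weights, the minimax error is, up to logarithmic factors, the root $\rho$ of $\sum_k\rho^{2+(p-n_k)/2}=1$. This rate is the same for graphs of maximal degree four as for unrestricted graphs. Weights of both signs attain $K^{-1/2}$ up to logarithmic factors. When the graph is known, the local sample size at which non-negative weights reach the parametric rate is exactly its generic completion rank.

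**Keywords:** Gaussian graphical models, Precision matrix, Unbalanced sub-samples, Data-dependent weights, Minimax rate, Generic completion rank.

## 1 Introduction

The precision matrix $\Theta$ of a Gaussian vector encodes its conditional independence graph. On a single machine, a sparse $\Theta$ can be estimated by the graphical Lasso of Friedman et al. [2008], and the de-biased version of Janková and van de Geer [2015] gives confidence intervals for its entries.

When $n$ observations are spread over $K$ machines, it is common to average de-biased local estimators. This was studied by Lee et al. [2017] and Battey et al. [2018] for regression, and by Arroyo and Hou [2016] and Xu et al. [2016] for graphical models. For unequal sub-sample sizes $n_1,\dots,n_K$, Nezakati and Pircalabelu [2023] proposed an estimator of the form

$$\hat\Delta_{ab}=\frac{\sum_{k=1}^K w_kT_k}{\sum_{k=1}^K w_k}.\tag{1}$$

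Their $T_k$ is the local de-biased estimate of $\Theta_{ab}$, and their weight $w_k=n_k/\hat\sigma^2_{ab,k}$ is its inverse estimated variance. The guarantees of full-sample accuracy in this literature restrict $K$ to be at most of order $\sqrt n$.

The true variance $\sigma^2_{ab}$ is the same on every machine, so these weights agree to first order with the fixed weights $w_k=n_k$. In the data example of Nezakati and Pircalabelu [2023], where $p=500$, the two choices nevertheless separate. When the smallest machine holds about 870 observations, they recover 811 and 783 of the edges found from the full data. When it holds about 315, they recover 751 and 512. This suggests the question studied here. *When machines have fewer observations than variables, can data-dependent weights achieve something that no choice of local estimators achieves with fixed weights, and how much?*

Earlier work on random weights concerns larger machines. Dobriban and Sheng [2021] optimized design-dependent weights for local least squares estimators. Gu and Chen [2022] treated the correlation between weights and local estimates as a source of bias and removed it by sample splitting. The closest work is that of Dereziński and Mahoney [2019], who showed that determinantal weights cancel the bias of inverted local matrices. Their error bound requires local sample sizes of order at least $p^2$. We know of no optimal rate for data-dependent weights when $n_k<p$.

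We show that the minimax error of (1), over all local estimators, depends on the weights as follows.

| Weights | Minimax error |
|---|---|
| Fixed | at least $(\log K)^{-C}$ |
| Data-dependent, non-negative | $\rho$, up to logarithmic factors |
| Data-dependent, of either sign | $K^{-1/2}$, up to logarithmic factors |

Here $\rho\in(0,1]$ is the solution of

$$\sum_{k=1}^K\rho^{\,2+(p-n_k)/2}=1.\tag{2}$$

For sub-samples of common size $m$, this gives $\rho=K^{-2/(4+p-m)}$. The lower bounds require no moment conditions and allow every machine to use its own rule, tuned to the whole partition. For a known graph we also find the exact local sample size needed for the parametric rate. It is at most four for planar graphs.

Several tools are classical. The constructions use the identity of Stein [1981]. The lower bounds start from the fact that the Laplace transform of a measure on low-rank matrices is annihilated by determinantal differential operators (see Faraut and Korányi [1994]). The last two rows of the table resemble the gap between non-negative and infinite-order kernels in density estimation (Rosenblatt [1956], Davis [1975]). Here, however, no kernel form is assumed and the numerator of (1) is unrestricted.

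Section 2 sets up the problem and Section 3 constructs the local estimators and weights. Section 4 proves the three rates. Known graphs are treated in Section 5, and Section 6 discusses the scope of the results.

## 2 Notation and preliminaries

Machine $k$ holds an $n_k\times p$ matrix $X_k$. All rows on all machines are independent with law $\mathcal N_p(0,\Theta^{-1})$. We write

$$n=\sum_kn_k,\qquad m=\max_kn_k,\qquad q_k=p-n_k,\qquad L=\log K.$$

Fix $\Lambda>1$. For a family $\mathcal F$ of graphs on $\mathcal V=\{1,\dots,p\}$, let $\mathcal P(\mathcal F)$ consist of the precision matrices with eigenvalues in $[1/\Lambda,\Lambda]$ whose off-diagonal support lies in some graph of $\mathcal F$. The family of graphs of maximal degree at most $d$ is $\mathcal F_d$. The positive constants $c$ and $C$ may change from line to line. They may depend on $p$ and $\Lambda$, but not on $K$ or the partition.

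Fix an entry $(a,b)$ with $a\le b$. A *rule* consists of measurable functions $T_k$ and $w_k$ of $X_k$, for $k=1,\dots,K$, combined through (1). It may depend on the entry, the parameter class and the partition. The loss is $\min\{1,|\hat\Delta_{ab}-\Theta_{ab}|\}$, and it is set to one if $\sum_kw_k=0$. We denote by

$$r^{\rm fix}_{ab}\ \ge\ r^{+}_{ab}\ \ge\ r^{\pm}_{ab}$$

the minimax expected losses over $\mathcal P(\mathcal F)$ for rules with constant non-negative weights, non-negative weights and real weights, respectively.

We put $f_k=w_kT_k$. Conversely, any pair $(f_k,w_k)$ with $f_k=0$ almost everywhere on $\{w_k=0\}$ defines a local estimator $T_k$. If $W=\sum_k\mathbb Ew_k>0$, splitting according to whether $\sum_kw_k\ge W/2$ bounds the expected loss by

$$\frac2W\Big|\sum_k\mathbb E(f_k-\Theta_{ab}w_k)\Big|+\frac2W\Big(\sum_k\operatorname{Var}(f_k-\Theta_{ab}w_k)\Big)^{1/2}+\frac4{W^2}\sum_k\operatorname{Var}w_k.\tag{3}$$

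Let $X$ have independent $\mathcal N_p(0,\Theta^{-1})$ rows, and let $V(X)$ be a matrix of the same shape. If $V$ is polynomial, or smooth with compact support, integration by parts gives Stein's identity

$$\mathbb E\operatorname{div}V(X)=\mathbb E\operatorname{trace}\big(\Theta X^\top V(X)\big),\qquad \operatorname{div}V=\sum_{i,j}\frac{\partial V_{ij}}{\partial X_{ij}}.\tag{4}$$

## 3 Local estimation with fewer observations than variables

Let $h=1$ if $a=b$ and $h=2$ otherwise. The matching bounds of Section 4 hold under two assumptions.

**(A1)** The parameter class is $\mathcal P(\mathcal F_d)$ with $d\ge2h$.

**(A2)** The sub-sample sizes satisfy $h\le n_k\le p-h$ for all $k$.

Assumption (A1) covers everything from degree four to unrestricted graphs. The construction in this section uses only the eigenvalue bounds and $h\le n_k<p$.

Machine $k$ first reduces its data to $h$ rows. It splits $\mathcal V\setminus\{a,b\}$ into fixed sets $A$ and $B$ of sizes $n_k-h$ and $q_k$. From the columns of $X_k$ indexed by $A$, it computes an $n_k\times h$ matrix $O$ whose columns form an orthonormal basis of their orthogonal complement. Let $Y\in\mathbb R^{h\times h}$ and $Z\in\mathbb R^{h\times q_k}$ be the columns of $O^\top X_k$ indexed by $\{a,b\}$ and $B$.

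Given the columns in $A$, the other columns follow a Gaussian linear regression on them, and $O^\top$ removes the regression mean. Hence $(Y,Z)$ has $h$ independent centred Gaussian rows with precision matrix $\Omega=\Theta_{A^cA^c}$.

Next, fix smooth, non-negative, non-zero functions $\chi$ and $\kappa$. The function $\chi$ has compact support in the invertible $h\times h$ matrices. The function $\kappa$ has compact support in $\mathbb R^{h\times q_k}$ and is even in each coordinate. Let $J=1$ if $h=1$, and $J=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ if $h=2$. For a tuning parameter $\lambda\in(0,1]$, put $\eta=\lambda^{1/(2h)}$ and $\Gamma=Y^{-1}Z$, and define

$$w_k=\chi(Y)\,\kappa(\Gamma/\eta),\qquad V=w_k\,Y^{-\top}J\,[\,I,\,-\Gamma\,],\qquad f_k=\operatorname{div}_{(Y,Z)}V.\tag{5}$$

The gradient of a smooth non-negative function vanishes at its zeros. Thus $f_k=0$ wherever $w_k=0$, and (5) defines a rule.

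**Lemma 1** *The statistics $f_k$ and $w_k$ are bounded by $C$, and*

$$\mathbb Ew_k\ge c\lambda^{q_k/2},\qquad \mathbb E(f_k^2+w_k^2)\le C\lambda^{q_k/2},\qquad |\mathbb E(f_k-\Theta_{ab}w_k)|\le C\lambda^{1+q_k/2}.$$

*Given $\chi$ and $\kappa$, the constants depend only on $q_k$ and $\Lambda$.*

*Proof* The $Y$-block of $V$ is a fixed smooth, compactly supported function of $(Y,Z/\eta)$. The $Z$-block is $\eta$ times such a function. Therefore

$$f_k=f^*(Y,Z/\eta),\qquad w_k=w^*(Y,Z/\eta),$$

where $f^*$ and $w^*$ are smooth, compactly supported and free of $\eta$. The density of $(Y,Z)$ is bounded above and below on compact sets, uniformly in $\Theta$. Since $\eta^{hq_k}=\lambda^{q_k/2}$, all claims but the last follow.

Because $(Y,Z)=Y[I,\Gamma]$, we have

$$(Y,Z)^\top V=w_k\begin{pmatrix}J&-J\Gamma\\ \Gamma^\top J&-\Gamma^\top J\Gamma\end{pmatrix}.$$

The off-diagonal blocks form an antisymmetric matrix, so they contribute nothing to the trace against $\Omega$. By (4),

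$$\mathbb E(f_k-\Theta_{ab}w_k)=-\mathbb E\big[w_k\operatorname{trace}(\Theta_{BB}\Gamma^\top J\Gamma)\big].$$

On the support of $w_k$, the entries of $\Gamma$ are $O(\eta)$. For $h=1$, the right side is therefore $O(\eta^{2+q_k})$, as required.

For $h=2$, it is a bounded linear combination of the terms $\mathbb E[w_k\Gamma_{1i}\Gamma_{2j}]$. In the coordinates $(Y,\Gamma)$, the integrand is odd in each of the two distinct variables $\Gamma_{1i}$ and $\Gamma_{2j}$. The density of $(Y,\Gamma)$ may thus be replaced by its part that is odd in both variables. This part is a mixed second difference of a smooth function, so it is $O(\eta^2)$ on the support. Each term is consequently $O(\eta^{4+2q_k})=O(\lambda^{1+q_k/2})$. □

## 4 Combined estimator and its optimal rate

We first combine the local statistics (5).

**Theorem 1** *Suppose that $h\le n_k<p$ for all $k$. The rule (5) with $\lambda=\rho$ has expected loss at most $C\rho$, uniformly over all $\Theta$ with eigenvalues in $[1/\Lambda,\Lambda]$. The constant depends on $p$ only through $\max_kq_k$.*

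*Proof* By (2), $\sum_k\rho^{q_k/2}=\rho^{-2}$. Lemma 1 gives $W\ge c\rho^{-2}$ and bounds the three terms of (3) by $C\rho$, $C\rho$ and $C\rho^2$. □

**Remark 1** Undersmoothing gives confidence intervals. Let $K\to\infty$ and take $\lambda=\rho/L$, so that $W_\lambda=\sum_k\lambda^{q_k/2}\to\infty$ and $\lambda^2W_\lambda\to0$. The function $f^*$ is not a multiple of $w^*$, since otherwise $\mathbb Ef_k/\mathbb Ew_k$ would be free of $\Theta$ and $\lambda$, contrary to Lemma 1. The bounded variables $f_k-\Theta_{ab}w_k$ therefore have total variance of order $W_\lambda$ and total mean $o(W_\lambda^{1/2})$. By Lindeberg's theorem and the law of large numbers, the interval

$$\hat\Delta_{ab}\pm\Phi^{-1}(1-\alpha/2)\,\frac{\big\{\sum_kw_k^2(T_k-\hat\Delta_{ab})^2\big\}^{1/2}}{\sum_kw_k}$$

has asymptotic coverage $1-\alpha$ for each $\Theta$.

We turn to the lower bounds. An arbitrary rule need not have any moments, so the first step replaces it by a bounded one. Lemmas 2 and 3 apply to any family $\mathcal F$, provided that $m\le p$ and that $(a,b)$ is diagonal or an edge of some graph in $\mathcal F$. Throughout, $K$ exceeds a sufficiently large constant.

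The subscript $0$ refers to $\Theta=I$, whose $(a,b)$ entry is denoted by $\theta_0$. Let $\delta=c/L$, and let $\mathcal U$ consist of the $\Theta\in\mathcal P(\mathcal F)$ with $\max_{i,j}|(\Theta-I)_{ij}|\le\delta$. The event $\|X_k\|_F^2\le CL$ has probability at least $1-K^{-2}$ under every $\Theta\in\mathcal U$. If $c$ is small, the likelihood ratio of $\Theta$ to $I$ lies in $[1/2,2]$ on that event. Hence every function $g$ of a single sub-sample with values in $[0,1]$ satisfies

$$\mathbb E_\Theta g\le2\mathbb E_0g+K^{-2},\qquad \mathbb E_0g\le2\mathbb E_\Theta g+K^{-2},\qquad\Theta\in\mathcal U.\tag{6}$$

**Lemma 2** *Let $0<\epsilon\le c_0\delta$, where $c_0$ is a small constant. Suppose that a rule with non-negative weights has loss greater than $\epsilon$ with probability at most $10^{-5}$ under every $\Theta\in\mathcal U$. Then there are bounded functions $\bar f_k$ and $\bar w_k\ge0$ of $X_k$ such that $\sum_k\mathbb E_0\bar w_k=1$ and*

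$$\sup_{\Theta\in\mathcal U}\Big|\sum_k\mathbb E_\Theta(\bar f_k-\Theta_{ab}\bar w_k)\Big|\le C\epsilon,\qquad \sum_k\big(\operatorname{Var}_0\bar f_k+\operatorname{Var}_0\bar w_k\big)\le C\frac{\epsilon^2}{\delta^2}.\tag{7}$$

*If the $w_k$ are constants, so are the $\bar w_k$.*

*Proof* **Step 1: truncation.** Let the subscript $1$ refer to the symmetric matrix obtained from $I$ by changing the $(a,b)$ entry to $\theta_1=\theta_0+\delta$. For $i=0,1$, put $U_{ki}=f_k-\theta_iw_k$, and let $\mu_{ki}$ be its smallest median under $\mathbb P_0$. Since $U_{k0}-U_{k1}=\delta w_k\ge0$, we have $\mu_{k0}\ge\mu_{k1}$. With $\tau=10^{-3}$, define

$$R_k=\max_i|U_{ki}-\mu_{ki}|,\qquad M=\inf\Big\{x\ge0:\sum_k\mathbb P_0(R_k>x)\le\tau\Big\}.$$

Let $\bar U_{ki}=U_{ki}$ if $R_k\le M$, and $\bar U_{ki}=\mu_{ki}$ otherwise. Set

$$\bar w_k=(\bar U_{k0}-\bar U_{k1})/\delta\ge0,\qquad \bar f_k=\bar U_{k0}+\theta_0\bar w_k.$$

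Constant weights are left unchanged by this operation.

Write $W=\sum_k\mathbb E_0\bar w_k$ and $H=W+M/\delta$. The variable $\bar w_k$ stays within $2M/\delta$ of $(\mu_{k0}-\mu_{k1})/\delta$. Consequently,

$$(\mu_{k0}-\mu_{k1})/\delta\le2H,\qquad \bar w_k\le4H,\qquad w_k\le2H+2R_k/\delta.\tag{8}$$

By (6), $\sum_k\mathbb E_\Theta\bar w_k\le3H$ on $\mathcal U$. Let $E$ be the event that all $R_k\le M$, that $\sum_kw_k\le3H/\tau$, and that the loss is at most $\epsilon$. By (6) and Markov's inequality, $\mathbb P_\Theta(E^c)\le5\tau$ on $\mathcal U$.

**Step 2: the bound $M\le16\epsilon H/\tau$.** Suppose that this bound fails. Then $M>0$, so $\sum_k\mathbb P_0(R_k\ge M)\ge\tau$. There are thus an index $i\in\{0,1\}$ and a sign $\varsigma$ for which the events

$$A_k=\{\varsigma(U_{ki}-\mu_{ki})=R_k\ge M\}$$

have total $\mathbb P_0$-probability at least $\tau/4$. By (6), their total $\mathbb P_i$-probability is at least $\tau/10$. The laws have no atoms, so we may shrink the $A_k$, as events of $X_k$, until this total equals $\tau/10$.

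Consider the event

$$E_k=\Big\{\sum_{l\ne k}w_l\le\frac{3H}\tau,\quad \varsigma\Big(\mu_{ki}+\sum_{l\ne k}U_{li}\Big)\ge-\frac{3\epsilon H}\tau\Big\},$$

which is independent of $X_k$. The event $B_k=\{\varsigma(U_{ki}-\mu_{ki})\le0\}$ has $\mathbb P_i$-probability at least $1/5$ by (6). Under $\mathbb P_i$ we have $E\cap B_k\subseteq E_k$. Independence then gives $\mathbb P_i(E_k^c)\le25\tau$.

On $A_k\cap E_k$, we have $\varsigma\sum_lU_{li}\ge R_k-3\epsilon H/\tau$. If the loss were at most $\epsilon$ there, (8) would give

$$R_k-3\epsilon H/\tau\le\epsilon\,(3H/\tau+2H+2R_k/\delta).$$

For $\epsilon\le\delta/4$, this forces $R_k\le16\epsilon H/\tau<M$, which is impossible on $A_k$. The loss therefore exceeds $\epsilon$ on each of the disjoint events $A_k\cap E_k\cap\bigcap_{l\ne k}A_l^c$. Their total probability is at least $(\tau/10)(1-25\tau-\tau/10)>10^{-5}$, a contradiction.

**Step 3: moments.** For small $c_0$, Step 2 gives $H\le2W$. Also $H>0$, because $E$ is non-empty and requires $\sum_kw_k>0$. Rescale the weights so that $W=1$. Then $M\le C\epsilon$.

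For $\Theta\in\mathcal U$, each of the independent variables $\bar f_k-\Theta_{ab}\bar w_k$ ranges over an interval of length at most $6M$. Their sum is at most $C\epsilon$ in absolute value on $E$. If $\sigma>0$ is its standard deviation, the Berry–Esseen inequality gives

$$1/2\le\mathbb P_\Theta(E)\le C(\epsilon+M)/\sigma.$$

Thus $\sigma\le C\epsilon$ in all cases, and Chebyshev's inequality gives the first bound in (7).

In particular, $\sum_k\operatorname{Var}_i\bar U_{ki}\le C\epsilon^2$ for $i=0,1$. Applying (6) to a multiple of $(\bar U_{k1}-\mathbb E_1\bar U_{k1})^2$ yields $\sum_k\operatorname{Var}_0\bar U_{k1}\le C\epsilon^2$. The second bound in (7) follows. □

The next lemma shows that an algebraic relation among the entries of a singular Gram matrix forces the weights onto rare samples. Let $P$ be a polynomial in the entries $S_{ij}$, $i\le j$, of a symmetric matrix, and write $\partial P=\partial P/\partial S_{ab}$. We call $P$ an *obstruction* if it has the following properties.

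1. Each monomial of $P$ involves only diagonal entries and edges of one graph in $\mathcal F$. The graph may vary with the monomial.
2. $P(X^\top X)=0$ for all $X\in\mathbb R^{m\times p}$.
3. $\partial P(X^\top X)$ is non-negative on $\mathbb R^{m\times p}$ and not identically zero.

Let $X_{[j]}$ denote the first $j$ rows of $X\in\mathbb R^{m\times p}$, and put

$$D_j=\mathbb E_0\big[\partial P(X^\top X)\mid X_{[j]}\big],\qquad \pi_j(t)=\mathbb P_0(D_j\le t).$$

Each $D_j$ is a non-negative, non-zero polynomial in $X_{[j]}$. Hence $\pi_j(t)\to0$ as $t\to0$.

**Lemma 3** *Suppose that $P$ is an obstruction, and allow the constants to depend on it. Then $r^{\rm fix}_{ab}\ge L^{-C}$. Moreover, for a sufficiently large $C_1$, the number $t=L^{C_1}\max\{r^+_{ab},1/K\}$ satisfies*

$$t\ge c\qquad\text{or}\qquad t^2\sum_{k=1}^K\pi_{n_k}(t)\ge1.\tag{9}$$

*Proof* Let $r$ be either $r^+_{ab}$ or $r^{\rm fix}_{ab}$. Put $\epsilon=2\cdot10^5\max\{r,1/K\}$ and $t=L^{C_1}\max\{r,1/K\}$. If $\epsilon>c_0\delta$, the corresponding claim is immediate. Otherwise, Markov's inequality shows that a nearly minimax rule satisfies the hypothesis of Lemma 2. For $X\in\mathbb R^{m\times p}$, define

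$$f(X)=\sum_k\bar f_k(X_{[n_k]}),\qquad w(X)=\sum_k\bar w_k(X_{[n_k]}),\qquad S=X^\top X.$$

By (7), both $f$ and $w$ have $L^2(\mathbb P_0)$-norm at most $C\sqrt K$.

Parametrize $\Theta$ by $\Theta_{ij}=u_{ij}$ for $i<j$ and $\Theta_{ii}=1+2u_{ii}$, so that $\Theta_{ab}=\theta_0+(2/h)u_{ab}$. Let

$$F(u)=(\det\Theta)^{-m/2}\,\mathbb E_\Theta(f-\Theta_{ab}w)=\mathbb E_0\Big[(f-\Theta_{ab}w)\exp\Big(-\sum_{i\le j}u_{ij}S_{ij}\Big)\Big].$$

Differentiating the last expression and using property 2 gives

$$P(-\nabla)F(0)=\mathbb E_0[(f-\theta_0w)P(S)]+\frac2h\,\mathbb E_0[w\,\partial P(S)]=\frac2h\sum_k\mathbb E_0[\bar w_kD_{n_k}].\tag{10}$$

We bound the left side one monomial at a time. By the Cauchy–Schwarz inequality, $F$ is holomorphic and bounded by $C\sqrt K$ on a complex polydisc of fixed radius $r_0$. Restrict $F$ to the diagonal variables and the edges of one graph in $\mathcal F$. On the real cube $\|u\|_\infty\le\delta/2$ in these variables, $\Theta$ belongs to $\mathcal U$, so $|F|\le C\epsilon$ by (7).

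By Cauchy's estimate along complex lines, the Taylor polynomial of degree $N=\lceil L\rceil$ approximates $F$ on this cube within $C\sqrt K(\delta/r_0)^N\le1/K$. The polynomial is thus also bounded by $C\epsilon$ on the cube. By Markov's inequality for polynomials, each partial differentiation multiplies its supremum by at most $2N^2/\delta\le CL^3$. Property 1 and (10) now give

$$\sum_k\mathbb E_0[\bar w_kD_{n_k}]\le C\epsilon L^{3\deg P}\le t/2$$

for large $C_1$. We may also assume that $\sum_k\operatorname{Var}_0\bar w_k\le t^2/16$.

The weights and the $D_j$ are non-negative, and the total expected weight is one. At least half of it therefore lies on the events $\{D_{n_k}\le t\}$. Separating means from covariances, we obtain

$$\frac12\le\sum_k\mathbb E_0\big[\bar w_k\mathbf 1\{D_{n_k}\le t\}\big]\le\max_k\pi_{n_k}(t)+\Big(\sum_k\operatorname{Var}_0\bar w_k\Big)^{1/2}\Big(\sum_k\pi_{n_k}(t)\Big)^{1/2}.$$

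If the maximum exceeds $1/4$, then $t\ge c$. Otherwise the second alternative in (9) holds. For constant weights the variances vanish, so $t\ge c$, which gives $r^{\rm fix}_{ab}\ge L^{-C}$. □

Sparse graphs admit obstructions because a determinant, although it involves all entries of a matrix, is a sum of very sparse monomials.

**Theorem 2** *Under (A1) and (A2), for all sufficiently large $K$ and every partition,*

$$\rho\,(\log K)^{-C}\le r^+_{ab}\le C\rho\qquad\text{and}\qquad r^{\rm fix}_{ab}\ge(\log K)^{-C}.$$

*Proof* The upper bound is Theorem 1. For the lower bounds we construct an obstruction and estimate $\pi_j$.

**Step 1: the obstruction.** In this proof, $I$ and $I'$ denote subsets of $\mathcal V\setminus\{a,b\}$, and $aI$ is the list consisting of $a$ followed by $I$. For a matrix $X$ with $j$ rows, let $x_a$ and $x_b$ be its columns $a$ and $b$, and let $Z$ consist of its other $p'=p-h$ columns. For $|I|=j-1$, let $\alpha_I$ and $\beta_I$ be the determinants of the columns $aI$ and $bI$. Define

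$$\xi(X)=\det(ZZ^\top),\qquad \zeta(X)=\Big(\sum_I\alpha_I^2\Big)\Big(\sum_I\beta_I^2\Big).$$

The Cauchy–Binet formula gives $\sum_I\alpha_I^2=x_a^\top\operatorname{adj}(ZZ^\top)x_a$, and likewise for $b$.

Now let $X$ have $m$ rows. All minors of $S=X^\top X$ of order $m+1$ vanish. In a monomial of any minor, each vertex occurs at most once as a row index and at most once as a column index. The graph of the monomial thus has maximal degree at most two. Since $m\le p'$, we may set

$$P_1=\sum_{|I|=m}\det S_{aI,\,bI},\qquad\text{for which}\qquad\partial P_1=\sum_{|I|=m}\det S_{I,I}=\xi(X).$$

For $h=1$, we use the obstruction $P=P_1$.

For $h=2$, let $Q_{II'}=\det S_{abI,\,abI'}$ for $|I|=|I'|=m-1$. The variable $S_{ab}$ occupies two positions in this minor, and the corresponding cofactors give

$$\partial Q_{II'}=-(\alpha_I\beta_{I'}+\beta_I\alpha_{I'}).$$

The monomials of $P_2=\sum_{I,I'}Q_{II'}\,\partial Q_{II'}$ have graphs of maximal degree at most four. At $S=X^\top X$, we have $P_2=0$ and

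$$\partial P_2=\sum_{I,I'}(\alpha_I\beta_{I'}+\beta_I\alpha_{I'})^2=2\zeta(X)+2\Big(\sum_I\alpha_I\beta_I\Big)^2\ge\zeta(X).$$

We use the obstruction $P=P_1+P_2$. In both cases, Lemma 3 gives the bound on $r^{\rm fix}_{ab}$.

**Step 2: smaller machines.** Let $h\le j<m$. The new row of $Z$ has expected squared distance $p'-j\ge1$ from the span of the first $j$ rows. Hence $\mathbb E_0[\xi(X_{[j+1]})\mid X_{[j]}]\ge\xi(X_{[j]})$.

For $\zeta$, choose $I$ and $I'$ maximizing $\alpha_I^2$ and $\beta_{I'}^2$ for $X_{[j]}$, and enlarge each set by one index. The two corresponding minors of $X_{[j+1]}$ are linear forms in the new row, with conditional variances at least $\alpha_I^2$ and $\beta_{I'}^2$. For centred jointly Gaussian variables, the expected product of the squares is at least the product of the variances. Therefore $\mathbb E_0[\zeta(X_{[j+1]})\mid X_{[j]}]\ge c\,\zeta(X_{[j]})$.

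Iterating gives $D_j\ge\xi(X_{[j]})$. When $h=2$, it also gives $D_j\ge c\,\zeta(X_{[j]})$.

**Step 3: small values of $D_j$.** We claim that, for small $t$,

$$\pi_j(t)\le C\,t^{(p-j)/2}\log^4(1/t).\tag{11}$$

Let $X$ have $j$ standard Gaussian rows, and let $\ell_1\le\dots\le\ell_j$ be the eigenvalues of $ZZ^\top$. Their joint density (Muirhead [1982], Section 3.2) is proportional to

$$\prod_i\ell_i^{(p'-j-1)/2}e^{-\ell_i/2}\prod_{i<l}(\ell_l-\ell_i)\ \le\ \prod_i\ell_i^{(p'-j-1)/2+i-1}e^{-\ell_i/2}.$$

Put $\omega=1/\log(1/t)$, $s=(p'-j+1)/2-\omega$ and $s'=1/2-\omega$. The density bound gives $\mathbb E_0\xi^{-s}\le C/\omega$. For $h=1$, Markov's inequality then proves (11).

For $h=2$, let $z_a$ and $z_b$ be the coordinates of $x_a$ and $x_b$ along a unit eigenvector for $\ell_1$. They are independent standard Gaussian variables, independent of $Z$. The adjugate formula gives $\zeta\ge(\ell_2\cdots\ell_j)^2z_a^2z_b^2$.

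In the resulting bound on $\mathbb E_0[\xi^{-s}\zeta^{-s'}]$, the power of $\ell_1$ is $-1+\omega$, and the power of $\ell_i$ is $i-3+3\omega$ for $i\ge2$. Each of $|z_a|$ and $|z_b|$ has power $-1+2\omega$. The expectation is thus at most $C\omega^{-4}$. Since $s+s'=(p-j)/2-2\omega$, Markov's inequality again proves (11).

**Step 4: the rate.** Take $t$ from Lemma 3, so that $t\ge1/K$. If $t$ exceeds $\rho$ or a small constant, then $t\ge c\rho$. Otherwise (9), (11) and (2) give

$$1\le CL^4\sum_kt^{2+q_k/2}\le CL^4(t/\rho)^2.$$

In either case, $\max\{r^+_{ab},1/K\}\ge\rho L^{-C}$. Since $\rho\ge K^{-1/2}$, the maximum equals $r^+_{ab}$ for large $K$. □

**Remark 2** If $K_j$ machines hold $j$ observations, then (2) gives

$$\rho\asymp\min_{j:\,K_j>0}K_j^{-2/(4+p-j)}.$$

The best single size class therefore determines the rate, even if it holds a vanishing share of the data. For example, $N$ machines of size $p-4$ give the rate $N^{-1/4}$. Adding $N^{0.9}$ machines of size $p-2$ improves it to $N^{-0.3}$, which the added machines achieve on their own.

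**Remark 3** The lower bounds use only matrices within $c/\log K$ of the identity, for which $\Theta^{-1}\otimes\Theta^{-1}$ also tends to the identity. They therefore remain valid under the irrepresentability condition of Nezakati and Pircalabelu [2023], with any fixed constant below one. For the elementwise maximum loss over the whole matrix, the diagonal entries supply the lower bound. The rate is then $\rho$, up to logarithmic factors, whenever $d\ge2$ and $2\le n_k\le p-1$.

The gap between $\rho$ and the parametric rate comes from the sign constraint on the weights.

**Theorem 3** *Under (A1) and (A2), $cK^{-1/2}\le r^\pm_{ab}\le(\log K)^CK^{-1/2}$ for all sufficiently large $K$. The upper bound uses one observation per machine.*

*Proof* Changing the $(a,b)$ entry of the identity by $cK^{-1/2}$ changes the law of all $n\le pK$ observations by a Kullback–Leibler divergence of at most $Cc^2$. The lower bound follows from Le Cam's two-point argument.

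For the upper bound, let $\psi$ be a real function on $\mathbb R^p$ whose Fourier transform $\hat\psi$ is smooth, even, compactly supported and equal to one on the unit ball. The function $\psi$ is analytic, hence non-zero almost everywhere. With $x$ the first row of $X_k$, put

$$w_k=L^p\psi(Lx),\qquad f_k=-\frac{\partial^2w_k}{\partial x_a\partial x_b}.$$

Both are bounded by $CL^{p+2}$. Fourier inversion gives

$$\big(\mathbb Ew_k,\ \mathbb Ef_k\big)=(2\pi)^{-p}\int(1,\ v_av_b)\,\hat\psi(v/L)\,e^{-v^\top\Theta^{-1}v/2}\,dv.$$

Replacing $\hat\psi$ by one changes each coordinate by at most $Ce^{-cL^2}$ and yields $(2\pi)^{-p/2}(\det\Theta)^{1/2}(1,\Theta_{ab})$. The result follows from (3). □

## 5 Combined estimator for a known graph

Theorem 2 shows that knowing the graph to be sparse does not improve the rate. We now suppose that the graph $\mathcal G=(\mathcal V,\mathcal E)$ itself is known, so that $\mathcal F=\{\mathcal G\}$. Let $\mathcal E^*$ consist of the edges and the diagonal pairs.

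The *generic completion rank* $\operatorname{gcr}(\mathcal G)$ is the least $g$ for which the map

$$X\in\mathbb R^{g\times p}\ \longmapsto\ \big((X^\top X)_e\big)_{e\in\mathcal E^*}$$

has a surjective differential at some point. By the Jacobian criterion, this is also the least $g$ for which no non-zero polynomial vanishes on its image.

Uhler [2012] used this number to bound the sample size needed for the maximum likelihood estimator to exist. Gross and Sullivant [2018] expressed it through graph rigidity and showed that it is at most four for planar graphs. For decomposable graphs, unbiased estimators of $\Theta$ were given by Wiesel et al. [2010]. Part (i) below covers every graph by attaching determinantal weights, in the spirit of Dereziński and Mahoney [2019], to the score matching matrix of Forbes and Lauritzen [2015]. Part (ii) shows that no rule with non-negative weights has a lower threshold.

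**Theorem 4** *Let $\mathcal F=\{\mathcal G\}$ and $g=\operatorname{gcr}(\mathcal G)$.*

*(i) If $n_k\ge g$ for all $k$, then $r^+_{ab}\le Cn^{-1/2}$ for every $(a,b)\in\mathcal E^*$, with no restriction on $K$. The rate is attained by an asymptotically normal rule that uses the same weights for all entries.*

*(ii) If $n_k<g$ for all $k$ and $K$ is sufficiently large, then $r^+_{ab}\ge n^{-1/2+c}$ for some $(a,b)\in\mathcal E^*$.*

*Proof* (i) Write $\Theta=\sum_{e\in\mathcal E^*}\Theta_eB_e$, where $B_e$ is the symmetric zero-one matrix supported on the pair $e$. For $X\in\mathbb R^{g\times p}$, let $M(X)$ be the Gram matrix of the matrices $XB_e$, so that $M_{ee'}=\operatorname{trace}(B_eX^\top XB_{e'})$. The gradient of $(X^\top X)_e$ is a positive multiple of $XB_e$. Hence $w=\det M$ is a non-negative polynomial that is positive almost everywhere. Define

$$V=\sum_{e\in\mathcal E^*}(\operatorname{adj}M)_{e,(a,b)}\,XB_e,\qquad f=\operatorname{div}V.$$

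Since $M\operatorname{adj}M=wI$, we have $\operatorname{trace}(\Theta X^\top V)=\Theta_{ab}w$. By (4), $\mathbb Ef=\Theta_{ab}\mathbb Ew$.

Machine $k$ forms $f_k$ and $w_k$ by summing $f$ and $w$ over $\lfloor n_k/g\rfloor$ disjoint blocks of $g$ rows. In total there are $N\ge n/(2g)$ independent and identically distributed blocks. On the compact parameter class, $\mathbb Ew$ is bounded below and the second moments are bounded above. Thus (3) gives the rate. By the central limit theorem, $\sqrt N(\hat\Delta_{ab}-\Theta_{ab})$ is asymptotically normal with mean zero and variance $\mathbb E(f-\Theta_{ab}w)^2/(\mathbb Ew)^2$.

(ii) Since $m<g$, some non-zero polynomial in $(S_e)_{e\in\mathcal E^*}$ vanishes at $X^\top X$ for all $X\in\mathbb R^{m\times p}$. Take such a polynomial $Q$ of minimal degree, and choose a variable $S_{ab}$ on which it depends. By minimality, $\partial Q(X^\top X)$ is not identically zero. The polynomial $P=Q\,\partial Q$ is an obstruction, because $\partial P=(\partial Q)^2$ wherever $Q=0$.

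Carbery and Wright [2001] proved that a non-zero polynomial $D$ of degree at most $\nu$ in a standard Gaussian vector satisfies $\mathbb P(|D|\le t\,\mathbb E|D|)\le C\nu t^{1/\nu}$. Hence $\pi_j(t)\le Ct^{1/\nu}$ for some fixed $\nu$. By (9), $t\ge cK^{-1/(2+1/\nu)}$. The claim follows because $n\ge K$. □

## 6 Conclusion

When machines hold fewer observations than variables, data-dependent weights change the order of accuracy of an entrywise average, even though all machines sample the same distribution. Fixed weights give at best a logarithmic rate. Non-negative weights give the polynomial rate (2), and weights of both signs give a nearly parametric rate. A degree bound of four does not improve the rate (2), whereas knowledge of the graph lowers the local sample size needed for the parametric rate from $p$ to the generic completion rank.

These results concern estimators of the form (1) and are not communication lower bounds, since a centre that receives every $X_k^\top X_k$ can reproduce the full-data analysis. We do not claim that inverse-variance weights attain the optimal rate, and the constants of the rule (5) have not been optimized for practical use. The lower bounds keep $p$ fixed. It remains open to find the exact logarithmic factors, and to treat partitions with machines on both sides of the threshold.
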